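# An Elementary Proof of the Error Bound for Tensor Completion Using the Spectral (k, p)-Support Norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider the completion of a nonzero $d\times\cdots\times d$ tensor with bounded entries from uniformly sampled observations with sub-Gaussian noise. Wei, Wang, Wang and Feng stated an error bound for their balanced spectral $(k,p)$-support norm estimator in terms of the Gaussian width of its error cone. For the proof they referred to an analysis based on generic chaining. We give a short, self-contained proof whose only concentration tools are scalar Chernoff bounds. Rotation invariance places the error in a nuclear norm ball, random hyperplanes cover that ball by few boxes, and one union bound finishes the argument. We obtain the stated sample size and error, with curvature parameter equal to one and a smaller failure probability. The accompanying explicit estimate of the width is false with its printed constant. We prove it with an extra factor of two, which the constant in the error bound absorbs.

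**INDEX TERMS** Tensor completion, spectral $(k,p)$-support norm, Gaussian width, bracketing, sample complexity.

## I. INTRODUCTION

A tensor of low Tucker rank has far fewer degrees of freedom than entries, so one may hope to estimate it from a small random sample of its entries. A convex approach is to reshape the tensor into a nearly square matrix and to minimize a spectral regularizer over the matrices that fit the data. Wei *et al.* [1] do this with the spectral $(k,p)$-support norm.

Their main statistical result [1, Th. 2] concerns a $K$-th order tensor of side $d$, with entries bounded by $\alpha$, observed $N$ times at noise level $\varsigma$. Let $w_g$ be the Gaussian width of the error cone. The theorem asserts that if $N\ge c_0w_g^2K\log d$ for a large enough $c_0$, then

$$
\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{d^K}\le\max\Big\{\frac{4\varsigma^2}{\kappa},\ \frac{4c_0K\alpha^2w_g^2\log d}{N}\Big\} \tag{1}
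$$

with probability at least $1-e^{-c_1w_g^2}-2e^{-c_2Kw_g^2\log d}$. Here $c_1,c_2$ are constants and $\kappa\approx1-o(d^{-\lfloor K/4\rfloor})$. The proof is omitted there in favor of a reference to [2, Th. 1a], which rests on generic chaining.

The goal of this paper is to prove (1) directly, with $\kappa=1$. Our proof uses no chaining, symmetrization, contraction, peeling, matrix concentration inequality, or concentration inequality for suprema. It uses no lemma or theorem of [1] or [2].

The theorem in [1] also refers to an explicit upper bound on $w_g^2$, namely [1, Eq. (28)]. That bound needs a correction. We prove it with an extra factor of two and give a counterexample to the printed version.

Section II fixes the notation and reviews earlier work, and §III recalls the model and the estimator. All proofs are in §IV, and §V concludes.

## II. NOTATIONS AND RELATED WORK

### A. NOTATIONS AND PRELIMINARIES

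Let $d,K\ge2$ and put

$$m=d^{\lceil K/2\rceil},\qquad n=d^{\lfloor K/2\rfloor},\qquad D=mn=d^K .$$

We identify a tensor $\mathcal L\in\mathbb R^{d\times\cdots\times d}$ with its balanced reshaping $L\in\mathbb R^{m\times n}$ [3], which only rearranges the entries. If $\mathcal L$ has Tucker rank $(r,\dots,r)$, the rows of $L$ lie in a tensor product of $\lfloor K/2\rfloor$ spaces of dimension $r$. Hence $\operatorname{rank}L\le s:=r^{\lfloor K/2\rfloor}$.

We write $[a]=\{1,\dots,a\}$. The Frobenius, nuclear and spectral norms of a matrix are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letter $G$ denotes an $m\times n$ matrix of independent standard Gaussians. A *box* in $\mathbb R^{m\times n}$ is a product of closed intervals, one for each entry, and its diameter is measured in $\|\cdot\|_F$.

For $k\in[n]$ and $p\in[1,\infty]$, the spectral $(k,p)$-support norm $\|\cdot\|_{(k,p)}$ has as its unit ball the convex hull of the matrices of rank at most $k$ and Schatten-$p$ norm at most one [4]. It is therefore invariant under multiplication by orthogonal matrices.

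We use two scalar tail bounds. The first is Hoeffding's inequality [5]: the mean of $M$ i.i.d. Bernoulli variables differs from its expectation by more than $t$ with probability at most $2e^{-2Mt^2}$. The second [6] says that if $Y_1,\dots,Y_N\ge0$ are i.i.d. with $\mathbb EY_1^2\le v$, then for $t>0$

$$
\mathbb P\Big(\frac1N\sum_{i=1}^NY_i\le \mathbb EY_1-t\Big)\le e^{-Nt^2/(2v)}. \tag{2}
$$

Indeed, $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-\lambda Y_1}\le e^{-\lambda\mathbb EY_1+\lambda^2v/2}$, and Markov's inequality with $\lambda=t/v$ gives (2).

### B. RELATED WORK

#### 1) COMPLETION WITH A GENERAL NORM

The closest work is that of Gunasekar, Banerjee and Ghosh [2]. They compare a sampled complexity measure with the Gaussian width by generic chaining, and then derive restricted strong convexity. In the arXiv version of [2, Th. 1a], the second error term decays as $N^{-1/2}$, whereas in (1) it decays as $N^{-1}$. So (1) is not a direct specialization of that statement. Moreover, any proof of (1) must use some property of the norm (Remark 3).

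#### 2) COMPLETION WITH THE NUCLEAR NORM

For the nuclear norm, which is the case $k=1$, rates of order $N^{-1}$ under an entrywise bound are due to Negahban and Wainwright [7] and Klopp [8]. Their proofs combine peeling, empirical process inequalities and matrix concentration. From [7] we take the idea of controlling an error matrix through its largest entry and the ratio of its nuclear and Frobenius norms.

#### 3) SKETCHES AND BRACKETS

A random hyperplane separates two vectors with probability proportional to their angle. This fact was used by Goemans and Williamson [9] and turned into a sketch by Charikar [10]. It is known that $O(\delta^{-2}\log m)$ bits per vector determine the inner products of $m$ unit vectors to within $\delta$; see Alon and Klartag [11] and the references there. Lemma 2 is a weighted form of this sketch.

Boxes are the brackets of classical empirical process theory [12]. Rescaling to a single radius and using only lower tails are also standard devices, as in [13]. What we add is Lemma 1 and the use of the sketch as a system of brackets for completion. We know of no earlier source for these two steps.

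#### 4) UPPER BOUNDS ON THE WIDTH

Lemma 3 follows the argument of Chandrasekaran *et al.* [14] for the nuclear norm, which was adapted to support norms in [2] and [1]. We include the proof to fix the constant and claim no new method for it.

## III. PROBLEM FORMULATION

### A. THE OBSERVATION MODEL

The unknown tensor satisfies $L^*\neq0$ and $\|L^*\|_\infty\le\alpha$. (For $L^*=0$ the width in (1) is undefined.) We observe

$$y_i=\langle X_i,L^*\rangle+\varsigma\xi_i,\qquad i\in[N],$$

under the assumptions of [1].

*Assumption 1 (Uniform Sampling):* The $X_i$ are independent and uniform on the $D$ standard basis matrices.

*Assumption 2 (Sub-Gaussian Noise):* The $\xi_i$ are i.i.d. and independent of the $X_i$. They satisfy $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\mathbb Ee^{K_0\xi_i^2}\le e$ for some $K_0>0$.

Jensen's inequality gives $K_0\le1$, and $x^2\le2e^x$ for $x\ge0$ gives $\mathbb E\xi_i^4\le2e/K_0^2$.

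### B. THE ESTIMATOR

Write $\mathfrak X(L)=(\langle X_i,L\rangle)_{i\in[N]}$. The estimator of [1], with the noise tolerance prescribed in [1, Th. 2], is

$$
\hat L\in\operatorname*{argmin}_{\|L\|_\infty\le\alpha}\|L\|_{(k,p)}\quad\text{s.t.}\quad\|y-\mathfrak X(L)\|_2\le2\varsigma\sqrt N. \tag{3}
$$

Its feasible set is convex and compact.

## IV. STATISTICAL PERFORMANCE OF THE ESTIMATOR

*Definition 1 (Error Cone and Gaussian Width):* Let

$$\mathcal T=\{t\Delta:\ t\ge0,\ \|L^*+\Delta\|_{(k,p)}\le\|L^*\|_{(k,p)}\},$$

$$\mathcal E=\{\Delta\in\mathcal T:\|\Delta\|_F=1\},\qquad w_g=\mathbb E\sup_{\Delta\in\mathcal E}\langle G,\Delta\rangle .$$

Replacing $\mathcal T$ by its closure $\overline{\mathcal T}$ does not change $w_g$.

The error bound rests on Lemmas 1 and 2. Lemma 3 serves only to make $w_g$ explicit.

### A. THE WIDTH CONTROLS THE NUCLEAR NORM

**Lemma 1:** *Every $\Delta\in\mathcal E$ satisfies $\sqrt m\,\|\Delta\|_*\le7w_g$. In particular, $\sqrt m\le7w_g$.*

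*Proof:* Put $\gamma=\sqrt{2/\pi}$. A standard Gaussian vector $g\in\mathbb R^j$ satisfies

$$\mathbb E\|g\|_2\ge\mathbb E\|g\|_1/\sqrt j=\gamma\sqrt j. \tag{4}$$

Let $P$ be the orthogonal projector onto the column space of $L^*$. Let $b$ be its rank, and put $a=m-b$.

*Rotating $L^*$.* If $S$ is skew-symmetric, then $e^{tS}$ is orthogonal, so $(e^{tS}L^*-L^*)/t\in\mathcal T$ for $t>0$. Thus $\overline{\mathcal T}$ contains the subspace $\{SL^*:S^\top=-S\}$. Its dimension is $\binom m2-\binom a2\ge b(m-1)/2\ge bm/4$. Applying (4) to the projection of $G$ onto this subspace gives

$$w_g\ge\tfrac{\gamma}{2}\sqrt{bm}. \tag{5}$$

*Rotating $\Delta$.* Take a singular value decomposition

$$\Delta':=(I-P)\Delta=\sum_{i\le\nu}\mu_iu_iv_i^\top,\qquad \mu_1\ge\dots\ge\mu_\nu>0,\quad \nu\le a,$$

and set $\mu_i=0$ for $\nu<i\le a$. The vectors $(I-P)Gv_i$ are independent standard Gaussians in the $a$-dimensional space $\ker P$. Gram–Schmidt turns them into orthonormal vectors $u_i'\in\ker P$, and $\langle Gv_i,u_i'\rangle$ is distributed as the length of a standard Gaussian vector in dimension $a-i+1$.

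Choose an orthogonal $Q$ with $QP=P$ and $Qu_i=u_i'$. Since $QL^*=L^*$, the matrix $Q\Delta=P\Delta+\sum_{i\le\nu}\mu_iu_i'v_i^\top$ lies in $\mathcal E$. As $\mathbb E\langle G,P\Delta\rangle=0$, (4) yields

$$
w_g\ge\mathbb E\langle G,Q\Delta\rangle\ge\gamma\sum_{i=1}^a\mu_i\sqrt{a-i+1}\ge\tfrac{2\gamma}3\sqrt a\,\|\Delta'\|_*. \tag{6}
$$

The last step is Chebyshev's sum inequality for two nonincreasing sequences, together with $\sum_{i\le a}\sqrt i\ge\frac23a^{3/2}$.

Finally, $\|P\Delta\|_*\le\sqrt b$, $\|\Delta'\|_*\le\sqrt m$ and $\sqrt m\le\sqrt b+\sqrt a$. So (5) and (6) give

$$\sqrt m\,\|\Delta\|_*\le2\sqrt{bm}+\sqrt a\,\|\Delta'\|_*\le\frac{11}{2\gamma}\,w_g\le7w_g .$$

For the second claim take $\Delta=-L^*/\|L^*\|_F$, whose nuclear norm is at least one. □

### B. COVERING THE NUCLEAR NORM BALL BY BOXES

**Lemma 2:** *For $0<\delta\le1$, the ball $\{X\in\mathbb R^{m\times n}:\|X\|_*\le1\}$ is covered by at most $\exp(230\,\delta^{-2}m\log D)$ boxes of diameter at most $\delta$.*

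*Proof:* Let $X=U\Sigma V^\top$ be a singular value decomposition of a point of the ball. Let $u_i$ and $v_j$ be the rows of $\sqrt m\,U\Sigma^{1/2}$ and $\sqrt n\,V\Sigma^{1/2}$. Then

$$X_{ij}=\langle u_i,v_j\rangle/\sqrt D,\qquad\sum_i\|u_i\|_2^2\le m,\qquad\sum_j\|v_j\|_2^2\le n.$$

Append two coordinates, one used only by the $u_i$ and the other only by the $v_j$. Use them to raise the squared lengths to the integers $a_i=\lfloor\|u_i\|_2^2\rfloor+1$ and $b_j=\lfloor\|v_j\|_2^2\rfloor+1$. The inner products $\langle u_i,v_j\rangle$ do not change. If $\theta_{ij}$ is the angle between the extended vectors, then

$$X_{ij}=\sqrt{a_ib_j/D}\,\cos\theta_{ij},\qquad\sum_ia_i\le2m,\qquad\sum_jb_j\le2n .$$

A uniformly random hyperplane through the origin separates $u_i$ from $v_j$ with probability $\theta_{ij}/\pi$, as one sees in a plane containing both vectors. Draw $M=\lceil160\,\delta^{-2}\log D\rceil$ such hyperplanes independently, and let $f_{ij}$ be the fraction that separate $u_i$ from $v_j$. By Hoeffding's inequality,

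$$\mathbb P\big(|\pi f_{ij}-\theta_{ij}|>\delta/4\big)\le2e^{-M\delta^2/(8\pi^2)}\le2D^{-2}<1/D .$$

So some choice of hyperplanes gives $|\pi f_{ij}-\theta_{ij}|\le\delta/4$ for all $D$ pairs. Then $X$ lies in the box with sides

$$\sqrt{a_ib_j/D}\;\big[\cos(\pi f_{ij})-\delta/4,\ \cos(\pi f_{ij})+\delta/4\big].$$

Its squared diameter is $\frac{\delta^2}{4D}\sum_ia_i\sum_jb_j\le\delta^2$.

This box is determined by $(a_i)$, $(b_j)$ and $M$ bits for each of the $m+n$ vectors, which record its side of each hyperplane. The sequence $(a_i)$ is determined by its set of partial sums, a subset of $[2m]$, and likewise for $(b_j)$. As $X$ varies, at most $2^{(M+2)(m+n)}$ boxes therefore occur. Since $n\le m$ and $M+2\le163\,\delta^{-2}\log D$, the lemma follows. □

### C. AN EXPLICIT BOUND ON THE WIDTH

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L^*$, and put $\sigma_0=\infty$. Let $h\in\{0,\dots,k-1\}$ satisfy

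$$\sigma_h>\tau\ge\sigma_{h+1},\qquad\text{where }\ \tau=\frac1{k-h}\sum_{i>h}\sigma_i .$$

In the notation of [1], $h=k-l-1$. For $\tau>0$ put

$$A=\sum_{i\le h}(\sigma_i/\tau)^{2(p-1)},\qquad\Gamma=(A+2s-h)(2m-s).$$

Thus $\Gamma$ is the right-hand side of [1, Eq. (28)]. When $\tau=0$, or when $p=\infty$ and $h>0$, that expression is undefined or infinite, and we set $\Gamma=\infty$.

Only this subsection needs the following standard facts, in which $1/p+1/q=1$.

- By [4], the dual of $\|\cdot\|_{(k,p)}$ is the $\ell_q$ norm of the $k$ largest singular values. Also $\|L^*\|_{(k,p)}=\tau\beta^{1/p}$, where $\beta=\sum_{i\le h}(\sigma_i/\tau)^p+k-h$. The cases $p=1,\infty$ are read as limits.
- The spectral norm of an $a\times b$ standard Gaussian matrix has mean at most $\sqrt a+\sqrt b$ [15, Th. II.13]. It is a $1$-Lipschitz function of the entries, so its variance is at most one by the Gaussian Poincaré inequality.

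**Lemma 3:** *If $\mathcal L^*$ has Tucker rank $(r,\dots,r)$, then $w_g^2\le2\Gamma$.*

*Proof:* We may assume that $\Gamma<\infty$ and, by invariance, that $L^*$ is diagonal with entries $\sigma_i$. Let $\Pi$ be the projection onto the lower right $(m-s)\times(n-s)$ block. Let $Z$ be diagonal, with $Z_{ii}=(\sigma_i/\tau)^{p-1}$ for $i\le h$, $Z_{ii}=1$ for $h<i\le s$, and $Z_{ii}=0$ for $i>s$. Then $\|Z\|_F^2=A+s-h$.

If $W=\Pi W$ and $\|W\|_2\le1$, then $Z+W$ has dual norm at most $\beta^{1/q}$, and $\langle Z+W,L^*\rangle=\tau\beta=\beta^{1/q}\|L^*\|_{(k,p)}$. Hence $\langle Z+W,\Delta\rangle\le0$ for $\Delta\in\mathcal T$. Maximizing over $W$ gives $\|\Pi\Delta\|_*\le-\langle Z,\Delta\rangle$.

Put $t=\|\Pi G\|_2$. For $\Delta\in\mathcal E$,

$$\langle G,\Delta\rangle\le\langle G-\Pi G,\Delta\rangle+t\|\Pi\Delta\|_*\le\langle G-\Pi G-tZ,\Delta\rangle\le\|G-\Pi G-tZ\|_F .$$

The variable $t$ is independent of $G-\Pi G$, and $\mathbb Et^2\le2(m+n-2s)+1\le2(m+n-s)$. Therefore

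$$w_g^2\le s(m+n-s)+2(A+s-h)(m+n-s)\le2\Gamma .\qquad\square$$

### D. THE MAIN THEOREM

**Theorem 1:** *Let $d,K\ge2$, $k\in[n]$ and $p\in[1,\infty]$. Suppose that $L^*\ne0$, that $\|L^*\|_\infty\le\alpha$, and that Assumptions 1 and 2 hold. Let $c_0\ge C/K_0^2$, where $C$ is an absolute constant, and let $w$ be any real number with $w\ge w_g$. If*

$$N\ge c_0w^2K\log d,$$

*then, with probability at least $1-2\exp(-Kw^2\log d)$, Problem (3) is feasible and each of its solutions satisfies*

$$
\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le\max\Big\{4\varsigma^2,\ \frac{4c_0K\alpha^2w^2\log d}{N}\Big\}. \tag{7}
$$

*Proof:* We take $C=10^{10}$ and make no attempt to optimize it. Write $H=Kw^2\log d=w^2\log D$, and let $\rho^2$ be the right-hand side of (7).

*Step 1: $L^*$ is feasible.* For $x\ge0$ and $0\le\lambda\le1$, the exponential series gives $e^{\lambda x}\le1+\lambda x+\lambda^2e^x$. With $x=K_0\xi_i^2$ and $\lambda=K_0/2$, this gives $\mathbb Ee^{K_0^2\xi_i^2/2}\le e^{3K_0^2/2}$. By Markov's inequality,

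$$\mathbb P(\|\xi\|_2^2>4N)\le e^{-K_0^2N/2}\le e^{-H}.$$

Outside this event $L^*$ is feasible, so a solution $\hat L$ exists and $\hat L-L^*\in\mathcal T$.

*Step 2: Reduction to one radius.* Suppose that $L^*$ is feasible and that a solution $\hat L$ violates (7). By convexity, the segment from $L^*$ to $\hat L$ is feasible. It contains a point $L^*+\Delta$ with $\Delta$ in the deterministic set

$$\mathcal S=\{\Delta\in\mathcal T:\ \|\Delta\|_F=\rho\sqrt D,\ \|\Delta\|_\infty\le2\alpha\},$$

and feasibility of that point gives

$$\frac1N\sum_{i=1}^N\big(\varsigma\xi_i-\langle X_i,\Delta\rangle\big)^2\le4\varsigma^2. \tag{8}$$

It remains to show that, with probability at least $1-e^{-H}$, no $\Delta\in\mathcal S$ satisfies (8). We may assume that $\mathcal S$ is nonempty, so that $2\varsigma\le\rho\le2\alpha$.

By Lemma 1, $\mathcal S$ lies in the nuclear norm ball of radius $7w\rho\sqrt{D/m}$. Apply Lemma 2 with $\delta=\sqrt m/(140w)\le1$ and rescale. This covers $\mathcal S$ by at most $\exp(5\cdot10^6H)$ deterministic boxes of diameter at most $\rho\sqrt D/20$.

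*Step 3: One box.* Fix a box of this cover that contains a point $\Delta_0\in\mathcal S$. Let $I_i$ be its side at the entry selected by $X_i$, with length $|I_i|$. Put

$$Y_i=\operatorname{dist}(\varsigma\xi_i,I_i)^2,\qquad R_i=\varsigma\xi_i-\langle X_i,\Delta_0\rangle .$$

The $Y_i$ are i.i.d. and nonnegative. If any point of the box satisfies (8), then $\frac1N\sum_iY_i\le4\varsigma^2$.

Since $\langle X_i,\Delta_0\rangle\in I_i$, we have

$$R_i^2-2|R_i||I_i|\le Y_i\le R_i^2 .$$

Moreover $\mathbb ER_i^2=\varsigma^2+\rho^2\le5\rho^2/4$ and $\mathbb E|I_i|^2\le\rho^2/400$. By Cauchy–Schwarz and $\rho\ge2\varsigma$,

$$\mathbb EY_i\ge\varsigma^2+\rho^2-\frac{\sqrt5}{20}\rho^2\ge4\varsigma^2+\frac{\rho^2}8 .$$

Using $\varsigma^4\le\alpha^2\rho^2/4$ and $\mathbb E\langle X_i,\Delta_0\rangle^4\le4\alpha^2\rho^2$, we also have

$$\mathbb EY_i^2\le\mathbb ER_i^4\le8\big(\varsigma^4\,\mathbb E\xi_i^4+4\alpha^2\rho^2\big)\le43\,\alpha^2\rho^2/K_0^2 .$$

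Apply (2) with $t=\rho^2/8$, and recall that $N\rho^2\ge4c_0\alpha^2H$. The probability that the box contains a point satisfying (8) is at most

$$\exp\Big(-\frac{K_0^2N\rho^2}{5504\,\alpha^2}\Big)\le\exp\Big(-\frac{K_0^2c_0H}{1376}\Big)\le\exp(-7\cdot10^6H).$$

A union bound over the boxes gives a probability of at most $e^{-H}$. Together with Step 1, this proves the theorem. □

*Remark 1 (Comparison With the Original Statement):* Taking $w=w_g$ gives (1) with $\kappa=1$ and $c_2=1$, and without the term $e^{-c_1w_g^2}$ in the failure probability.

If the Tucker rank is $(r,\dots,r)$ and $\Gamma<\infty$, Lemma 3 also allows $w^2=2\Gamma$. Hence the original statement holds as well with the printed quantity $\Gamma$ in place of $w_g^2$, once $c_0$ is doubled. For $k=1$ this gives the sample complexity $O(Kr^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}\log d)$ of [1, Remark 3].

*Remark 2 (The Printed Width Bound):* The inequality $w_g^2\le\Gamma$ of [1, Eq. (28)] is false in general. Take $K$ even, $k=r=1$ and $L^*=e_1e_1^\top$, so that $\Gamma=4m-2$.

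Let $G_0$ consist of the first row and column of $G$, with the corner entry set to zero. The first part of the proof of Lemma 1, applied on both sides, shows that the convex cone $\overline{\mathcal T}$ contains $G_0$. It also contains $W-L^*$, where $W=\frac12(u_1v_1^\top+u_2v_2^\top)$ is formed from the two leading pairs of singular vectors of $\Pi G$.

As $m\to\infty$, the quarter-circle law shows that the two leading singular values of $\Pi G$ are at least $(2-o(1))\sqrt m$ in probability. So $\Delta=G_0+2\sqrt m\,(W-L^*)\in\overline{\mathcal T}$ satisfies

$$\langle G,\Delta\rangle\ge(6-o(1))m,\qquad\|\Delta\|_F^2=(8+o(1))m$$

in probability. The supremum defining $w_g$ is nonnegative, so $\liminf w_g^2/m\ge36/8>4$. We note that [1, Remark 3] itself uses the doubled value $2\Gamma$.

*Remark 3 (The Role of Invariance):* The proof of Theorem 1 applies to every norm that is invariant under left multiplication by orthogonal matrices. The theorem does not extend to all norms.

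To see this, let $K=2$, let $L^*=J$ be the all-ones matrix, and take $\alpha=1$, $\varsigma=1/m$ and $N=\lfloor m/4\rfloor$. Use the norm whose unit ball is the convex hull of $\pm J$ and the matrices $\pm\frac m2e_ie_j^\top$. The mean entry of any matrix is at most its norm, so $J$ has norm one. The error cone is generated by the matrices $U-J$ with $\|U\|_1\le m/2$, whose Frobenius norms lie in $[m/2,3m/2]$. Hence

$$\tfrac13\,\mathbb E\max_{i,j}G_{ij}\le w_g\le\mathbb E\|G\|_\infty+2,$$

and $w_g^2$ has order $\log m$. As $m\to\infty$, the sample size condition holds with $w=w_g$, and the right-hand side of (7) tends to zero.

However, whenever $J$ is feasible, so is the $0/1$ indicator matrix of the sampled positions, whose norm is at most $2N/m\le1/2$. Every minimizer then has mean entry at most $1/2$, and therefore mean squared error at least $1/4$. The same example contradicts [2, Th. 1a] as stated for arbitrary norms. Narrow cones with many generators are used to a related end in [16].

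## V. CONCLUSION

We proved the error bound of [1, Th. 2] for the balanced spectral $(k,p)$-support norm estimator under its original sampling and noise assumptions, and we corrected the constant in the accompanying width estimate. The proof consists of a rotation argument, a covering by boxes and a union bound. The factor $K\log d$ enters at a single point, in the number of hyperplanes needed to estimate all $D$ angles at once.
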